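\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\ii}{\mathrm{i}}

\title{\textbf{Federated Gaussian Process Forecasting:\\
Quadratic Speedup, Exact Minimax Regret and Unbalanced Devices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated Gaussian process ($\GP$) regression, devices learn one prior together and personalize it by conditioning on their own data. We determine what this collaboration is worth for forecasting when the kernel is only known to be stationary. For $K$ devices with $n$ observations each, the minimax log-loss regret against the $\GP$ posterior that knows the kernel and conditions on $p$ features is of order $p/(Kn)+p^2/(K^2n)$. It equals $(1+o(1))\,p^2/(2K^2n)$ when $\log n\ll p/K\ll n$. The speedup from federation is then \emph{quadratic}: $K$ devices do as well as one device whose record is $K^2$ times longer. One communication round attains both bounds. Unequal record lengths and unequal kernels enter only through logarithms, which are necessary in general. We make no mixing, eigenvalue decay or condition number assumption.
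\end{abstract}

\section{Introduction}

\citet{yue} proposed a way to take federated learning beyond empirical risk minimization. Their devices jointly learn the prior of a Gaussian process ($\GP$), and each device predicts by conditioning that prior on its local data. Their experiments on multi-fidelity simulators and engine degradation signals suggest that a shared prior can be very valuable to a device with few observations.

Their theory does not measure this value. It concerns the signal and noise variances of a kernel whose shape is known, and its statistical error does not decrease as devices are added. This leaves a basic question open: \emph{how much local data is a federation of $K$ devices worth?}

For independent observations the answer is immediate. A federation of $K$ devices with $n$ observations each holds the same information as one device with $Kn$ observations, so the speedup is at most linear. Correlation breaks this equivalence, because $K$ short sample paths are different from one long path.

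We answer the question for one-step forecasting, over all stationary single-output and multi-output kernels. The speedup is quadratic in $K$ until $K$ reaches the number $p$ of features on which the forecast conditions, and linear afterwards. One factor of $K$ comes from having more data. The other comes from having more sample paths, and it depends only logarithmically on the length of those paths.

\subsection{Summary of Contributions \& Findings}

\begin{itemize}
\item \textbf{Quadratic speedup.} The minimax regret is $\frac{p}{Kn}(1+\frac pK)$ up to universal constants (Theorem~\ref{thm:rate}). The lower bound already holds for single-output processes. The upper bound needs one communication round and does not assume that the $p$ features capture all the dependence.
\item \textbf{Exact constant.} In the quadratic regime the minimax regret is $(1+o(1))p^2/(2K^2n)$, and densely sampled RBF features are asymptotically least favorable (Theorem~\ref{thm:constant}).
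\item \textbf{Heterogeneous and unbalanced devices.} Suppose that there are $N$ observations in total, that record lengths differ by a factor $\Lambda$, and that kernels differ by a factor $\kappa$. The regret is then at most of order $\frac pN[(1+\frac pK)\log(2\Lambda)+\log\kappa]$, and both logarithms are sharp (Theorem~\ref{thm:hetero}). In particular, devices holding a negligible share of the data can reduce the regret of a data-rich device by a factor of order $K/\log n$.
\end{itemize}

The main tool is a bound on the growth of the determinant of a pooled Gram matrix, valid for every stationary Gaussian process (Lemma~\ref{lem:growth}).

Sec.~\ref{sec:alg} gives the setting and the algorithm, Sec.~\ref{sec:theory} the theorems, and Sec.~\ref{sec:examples} their consequences. Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:con} concludes. Proofs are in the Appendix. Throughout, $c,C>0$ are universal constants that may change from line to line.

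\section{The \texttt{FGPF} Algorithm}\label{sec:alg}

\subsection{Background}

Device $k\in\{1,\dots,K\}$ observes the \emph{rows} $(z_{k,t},y_{k,t})\in\R^p\times\R$, $t=1,\dots,n_k$, of a stationary Gaussian process with unknown covariance. It also observes $z_{k,n_k+1}$, and it must forecast $y_{k,n_k+1}$. There are two main examples.
\begin{itemize}
\item \emph{Single output.} The $y_{k,t}$ are equally spaced values of a $\GP$, with or without noise, and $z_{k,t}=(y_{k,t-1},\dots,y_{k,t-p})$. Then $n_k$ rows correspond to $n_k+p$ raw values.
\item \emph{Multiple outputs.} The $y_{k,t}$ are values of one output, for instance a high-fidelity one. The vector $z_{k,t}$ collects its past values and current or past values of other outputs, fidelities or spatial locations.
\end{itemize}

A \emph{forecaster} gives each device a density $q_k$ for $y_{k,n_k+1}$, which may depend on the observations of all devices. Put $N=\sum_kn_k$ and $w_k=n_k/N$. The \emph{regret} is
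\begin{equation}\label{eq:regret}
\Reg=\sum_kw_k\,\E\bigl[-\log q_k(y_{k,n_k+1})\bigr]-\tfrac12\log(2\pi e\sigma_*^2),
\qquad
\sigma_*^2=\min_{a\in\R^p}\sum_kw_k\,\E(y_{k,1}-a^\top z_{k,1})^2 .
\end{equation}
We write $a_*$ for a minimizer. The subtracted term is the loss of the best Gaussian linear forecast common to all devices.

If the devices share one kernel, this term is the loss of the $\GP$ posterior given $z_{k,n_k+1}$, computed with the true kernel. If the process is moreover an autoregression of order $p$, then $\Reg$ is the average Kullback--Leibler divergence between the exact posterior given all the data and the forecast.

\subsection{The \texttt{FGPF} Framework}

Our method, federated $\GP$ forecasting (\texttt{FGPF}), uses older rows to learn a shared prior on the forecasting rule and newer rows to update it.

Give device $k$ a line of $\ell_k+2m_k\le n_k$ cells, where $m_k=w_k\nu$ and $\nu=\sum_km_k$. The last $m_k$ cells of all lines form the \emph{active block}. The $m_k$ cells before them form the \emph{calibration block}. The \emph{history} of either block consists of the $\ell_k$ cells that precede it on each line. The Gram matrix of a set of filled cells is $\sum zz^\top$, pooled over devices.

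A \emph{prior rule} maps a history to a vector $\hat a$ and a positive definite matrix $A$. We use two rules.
\begin{itemize}
\item \textbf{Rule I.} Take $m_k=\lfloor n_k/4\rfloor$ and $\ell_k=2m_k$. Let $V'$ and $V$ be the Gram matrices of the older and newer halves of the history. Let $\hat a$ be the least squares fit on the newer half, and let $A=\frac12V(V'+V)^{-1}V$.
\item \textbf{Rule II.} When all $n_k=n$, take $m_k=m$ and $\ell_k=n-2m$. Let $\hat a$ be the least squares fit on the history, and let $A$ be the Gram matrix of the history divided by $n$.
\end{itemize}
For a block with Gram matrix $W$, whose history gives $(\hat a,A)$, define
\begin{equation}\label{eq:QD}
Q=\min_a\Bigl\{\sum_{\rm block}(y-a^\top z)^2+(a-\hat a)^\top A(a-\hat a)\Bigr\},
\qquad D=\log\frac{\det(A+W)}{\det A}.
\end{equation}

\medskip\noindent\textbf{Algorithm 1 (\texttt{FGPF}, forecast of device $k$).} For each $i=0,\dots,m_k-1$:
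\begin{enumerate}
\item Fill the lines in time order with the most recent rows of their devices. Fill line $j$ completely if $j<k$, and up to the end of the calibration block if $j>k$. Fill line $k$ so that it contains $i$ active cells.
\item Compute the value $Q_{\rm cal}$ of \eqref{eq:QD} for the calibration block, and $(\hat a,A)$ for the active block.
\item Give $u$ the Laplace prior with center $\log(Q_{\rm cal}/\nu)$ and rate $\lambda=\sqrt\nu/12$, and let $a\mid u\sim\mathcal N(\hat a,e^uA^{-1})$. Update this prior on the filled active cells, using the working likelihood $y\mid z,a,u\sim\mathcal N(a^\top z,e^u)$.
\item Let $q_{k,i}$ be the posterior predictive density at $z_{k,n_k+1}$.
\end{enumerate}
Return $q_k=m_k^{-1}\sum_iq_{k,i}$.

\begin{remark}
The other devices enter only through sums of Gram matrices of $(z,y)$ over a bounded number of segments, and these segments do not depend on $i$. One round therefore suffices, in which each device sends and receives $O(p^2)$ numbers.
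\end{remark}

\subsection{Why Is the Speedup Quadratic?}

Suppose that the features are smooth and densely sampled. On one device, the linear combinations of $p$ such features look like all polynomials in $t$ of degree less than $p$. Extrapolating an unknown polynomial with $s$ coefficients one step beyond $n$ noisy values has regret about $s^2/(2n)$.

On $K$ devices with independent paths, the same $p$ coefficients must describe $K$ curves. They generate polynomials of degree less than about $p/K$ on each device. Thus $s$ falls from $p$ to $p/K$, and the regret falls by a factor $K^2$. The main work is to show that no stationary kernel behaves worse than this.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}\label{as:gp}
The devices are independent, and each process $(z_{k,t},y_{k,t})_{t\in\mathbb Z}$ is centered, stationary and Gaussian.
\end{assumption}

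\begin{assumption}\label{as:nd}
(i) For some $M$, the matrix $\sum_k\sum_{t=1}^Mz_{k,t}z_{k,t}^\top$ is invertible with positive probability. (ii) Each $y_{k,t}$ has positive conditional variance given $z_{k,t}$ and any finite number of earlier rows.
\end{assumption}

\begin{remark}
Assumption~\ref{as:nd} only excludes exact linear dependence, and no constant below depends on it. It holds in both examples of Sec.~\ref{sec:alg} for every strictly positive definite kernel, including RBF and Mat\'ern kernels without noise. For (i), use $p$ rows that have no raw value in common.
\end{remark}

Both assumptions are in force from now on. We write $r=\lceil p/K\rceil$.

\subsection{Homogeneous Setting}

Suppose that all devices have the same law and that $n_k=n$. Let $\Reg^*(K,n,p)$ be the infimum over forecasters of the supremum of $\Reg$ over all such laws.

\begin{theorem}[Minimax rate]\label{thm:rate}
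For all $K,p\ge1$ and $n\ge4r$,
\[
\frac{\max\{p,\;p^2/K\}}{K(2n+1)}\;\le\;\Reg^*(K,n,p)\;\le\;C\,\frac{p}{Kn}\Bigl(1+\frac pK\Bigr).
\]
\texttt{FGPF} with Rule I attains the upper bound. For $p\ge2$, the lower bound $c\frac{p}{Kn}(1+\frac pK)$ holds already over single-output stationary autoregressions of order at most $p$ with unit innovation variance.
\end{theorem}

\begin{theorem}[Exact constant]\label{thm:constant}
Let $\delta=\sqrt{(\log n)/r}+r/n$. There is a universal $\delta_0>0$ such that, if $\delta\le\delta_0$, then
\[
(1-\delta)\,\frac{p^2}{2K^2n}\;\le\;\Reg^*(K,n,p)\;\le\;(1+C\delta)\,\frac{p^2}{2K^2n}.
\]
\texttt{FGPF} with Rule II and $m=\lceil n\sqrt{(\log n)/r}\,\rceil$ attains the upper bound. The lower bound holds already when the features are independent RBF processes and $y$ is a linear function of them plus white noise. In particular,
\[
\Reg^*(K,n,p)=(1+o(1))\,\Reg^*(1,K^2n,p)\qquad\text{as }\delta\to0 .
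\]
\end{theorem}

\begin{remark}
The lower bounds allow all raw data to be pooled. Keeping the data local and communicating once therefore loses nothing to first order in the regime of Theorem~\ref{thm:constant}.
\end{remark}

\begin{remark}
The lower bounds use laws with $\sigma_*=1$, so they also apply to point forecasts. If $\hat y$ has mean squared error at most $v$ on these laws, then $\mathcal N(\hat y,v)$ has regret at most $\frac12\log v$. Hence $v\ge\exp(cp^2/(K^2n))$.
\end{remark}

\subsection{Heterogeneous Setting}

We now allow different record lengths and different kernels. Let $\Lambda\ge\max_kn_k/\min_kn_k$. Call the devices \emph{$\kappa$-comparable} if the variance of every finite linear combination of the entries of $(z_{k,t})_t$ changes by at most a factor $\kappa$ between devices. The value $\kappa=\infty$ imposes no restriction. Put
\[
\beta=\Bigl(1+\frac pK\Bigr)\log(2\Lambda)+\log\kappa .
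\]

\begin{theorem}\label{thm:hetero}
(1) Let the devices be $\kappa$-comparable, and let the $n_k$ be multiples of $4$ with $n_k\ge4r$. Then \texttt{FGPF} with Rule I has $\Reg\le Cp\beta/N$. If all $n_k\ge4p$, then
\[
\Reg\le C\,\frac pN\min\{p,\beta\}.
\]
(2) Let $K\le p$, $n\ge4p$, $\Lambda\in\mathbb N$ and $1\le\kappa<\infty$. There are record lengths $n_k\in\{n,\Lambda n\}$ for which every forecaster has worst-case regret at least
\[
c\,\frac pN\min\{p,\beta\}
\]
over $\kappa$-comparable devices. This holds even if $y_{k,t}=a^\top z_{k,t}+e_{k,t}$ with a common vector $a$ and standard white noise $e$.
\end{theorem}

\begin{remark}
Taking $\Lambda=1$ and $\log\kappa\ge p$ gives the rate $p^2/(Kn)$, a linear speedup. Sharing the regression function is therefore not enough for a quadratic speedup. The devices must also share the prior, although a factor $\kappa=e^{p/K}$ between their kernels is harmless. The algorithm does not need to know $\kappa$.
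\end{remark}

\section{Proof of Concept}\label{sec:examples}

\textbf{Example 1: Short records.} Let every device hold $5p$ raw values of an autoregression of order $p$. By Theorem~\ref{thm:rate}, the minimax regret is of order $1/K+p/K^2$. About $\sqrt p$ devices are necessary and sufficient for a small constant regret. Together they hold about $p^{3/2}$ values, whereas a device working alone needs about $p^2$.

\medskip\noindent\textbf{Example 2: Small devices help a large one.} Let $K\le p$ devices share an autoregression of order $p$. Device 1 holds $n\ge4p$ rows, with $n$ a multiple of $4$. The others hold $4r$ rows each, so at most $8p$ rows in total. Every device has nonnegative excess loss, so Theorem~\ref{thm:hetero} bounds the excess loss of device 1 by
\[
\Reg/w_1\le C\,p^2\log n/(Kn).
\]
Alone, its minimax regret is at least $cp^2/n$. The gain is of order at least $K/\log n$, however small the others' share of the data.

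\medskip\noindent\textbf{Example 3: Personalization is essential.} Take the RBF model of Theorem~\ref{thm:constant} with $K<p$, and let the length-scale grow. The pooled Gram matrix tends to a matrix of rank $K$, so the trace of its inverse diverges. This trace is the least worst-case squared error with which the data can estimate $a^\top z$ on a fresh path. Hence no global model has bounded worst-case error on a device that contributed no rows. The participating devices nevertheless have small regret once $n\gg(p/K)^2$.

\medskip\noindent\textbf{Example 4: Noisy measurements.} For single-output processes, the quadratic term concerns precise data, such as simulator output. Measurement noise limits it as follows.

\begin{proposition}\label{prop:noise}
In the homogeneous single-output case, let $n\ge4r$. Suppose that $y$ contains an independent white noise component of variance $\mathrm{Var}(y)/S$. Then \texttt{FGPF} with Rule I has $\Reg\le C\frac{p}{Kn}\log(2pS)$.
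\end{proposition}

\section{Related Work}\label{sec:related}

The analysis of \citet{yue} builds on that of \citet{chen} for mini-batch training of one $\GP$. Later work includes hierarchical federated models \citep{xie} and a sharp likelihood theory for a single RBF process \citep{qaqish}. \citet{wang} and \citet{lin} learn a nonparametric prior from many sample paths. We are not aware of an earlier minimax result in the number of devices over all stationary kernels.

The closest work is that of \citet{tu} on linear regression from $K$ independent trajectories. In our notation, they prove the rate $p/(Kn)$ for $K\gtrsim p$. For $K\lesssim p$ they prove a lower bound $p^2/(K^2n)$, and they match it up to logarithms for diagonalizable linear dynamics with full-rank excitation. This expression therefore appears in their work first. Their risk is measured on a fresh trajectory, and their noise is a martingale difference sequence. Over our class that risk is infinite when $K<p$ (Example 3), so their bounds do not give ours. We forecast each device's own path, for every stationary kernel and arbitrarily correlated residuals.

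For a single series, it is known that the prediction error of least squares grows quadratically with the multiplicity of a unit root \citep{wei,ing}. Our subject is the dependence on $K$, $\Lambda$ and $\kappa$, and the exact constant.

Several ingredients are borrowed. Turning cumulative log-loss into a one-step bound by averaging is due to \citet{yang} for independent data and to \citet{han} for Markov chains. The log-determinant form of the loss of Bayesian linear regression is standard \citep{vovk}. Lemma~\ref{lem:exp} is an integrated relative of the endpoint inequalities for exponential sums of Hal\'asz, K\'os, Denisov and Erd\'elyi; see \citet{erdelyi}. The best constant reported there would lose a factor $\pi^2/4$ in Theorem~\ref{thm:constant}. We avoid this loss with a change of variables from the study of unitary matrices and their truncations \citep{zs,kn,kk}.

\section{Conclusion}\label{sec:con}

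For forecasting with an unknown stationary kernel, $K\le p$ devices are worth $K^2$ times the data of one device in the minimax sense. This cannot happen with independent observations, and it gives a quantitative reason to federate $\GP$s.

The results concern equally spaced observations and one-step forecasts. They assume exact arithmetic and give no formal privacy guarantee. With unequal kernels, the benchmark is the best common forecast. The exact dependence on the noise level, and the minimax rate for each individual profile of record lengths, remain open.

\appendix

\section{Important Lemmas}

For $\bm m=(m_1,\dots,m_K)$ let
\[
V(\bm m)=\sum_k\sum_{t=1}^{m_k}z_{k,t}z_{k,t}^\top,\qquad F(\bm m)=\E\log\det V(\bm m).
\]
We write $V(m)$ and $F(m)$ when all $m_k=m$. The function $F$ is nondecreasing in each coordinate.

A \emph{composition} $\rho$ is a vector of $K$ nonnegative integers with sum $p$, and $\rho!=\prod_k\rho_k!$. We fix a balanced composition $\rho^*$, whose entries differ by at most one. Its entries are at most $r$, and every composition majorizes it. The principal submatrix of $G$ on an index set $B$ is $G[B]$, and empty determinants equal one.

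The first two lemmas are known. The others are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[\citealp{cw}, Theorem 8]\label{lem:cw}
Let $P\ge0$ be a nonzero polynomial of degree at most $2s$, $s\ge1$, in a standard Gaussian vector. Then $\mathbb P(P\le\epsilon\,\E P)\le Cs\,\epsilon^{1/(2s)}$ for all $\epsilon>0$. Integrating this bound gives
\[
\E\log P\ge\log\E P-Cs\log(2s).
\]
\end{lemma}

\begin{lemma}[\citealp{bj}; see also \citealp{bb}, Corollary 3.5(a)]\label{lem:bj}
Let $G$ be a Hermitian positive semidefinite $p\times p$ matrix. Let $S_\rho(G)=\sum\prod_k\det G[B_k]$, summed over ordered partitions $(B_1,\dots,B_K)$ of $\{1,\dots,p\}$ with $|B_k|=\rho_k$. Then $\rho!\,S_\rho(G)\le\rho^*!\,S_{\rho^*}(G)$.
\end{lemma}

\begin{lemma}\label{lem:exp}
For $\omega_1,\dots,\omega_s\in\R$ let $G_m=\bigl(\sum_{t=1}^me^{\ii t(\omega_j-\omega_l)}\bigr)_{j,l}$. If $m'\ge m\ge s$, then $\det G_{m'}\le e^{s\varphi_s(m,m')}\det G_m$, where
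\[
\varphi_s(m,m')=\min\Bigl\{(s+1)\log\frac{2em'}{m},\;\;\log m+\frac{(s+1)(m'-m)}{m-s+1}\Bigr\}.
\]
\end{lemma}

Stack the feature vectors as the rows of one matrix. Let $Z_\rho(\bm m)$ be the sum of the squared moduli of its $p\times p$ minors that use $\rho_k$ of the first $m_k$ rows of device $k$. By the Cauchy--Binet formula, $\det V(\bm m)=\sum_\rho Z_\rho(\bm m)$.

Let $d_\rho(\bm m)$ be the expectation of $Z_\rho(\bm m)$ after each process $z_k$ is replaced by $(z_k+\ii z_k')/\sqrt2$, where $z_k'$ is an independent copy. This is the circular complex Gaussian process with the same covariance.

\begin{lemma}\label{lem:complex}
(a) $d_\rho\le\E Z_\rho\le(4e^2)^p\,\rho!\,d_\rho$.

(b) $d_\rho$ is nondecreasing in the covariance of each $z_k$, in the positive semidefinite order. Multiplying all covariances by $\kappa$ multiplies it by $\kappa^p$.

(c) Fix $M$. There are finitely many pairs $(\omega_j,v_j)\in\R\times\mathbb C^p$ and index sets $J_1,\dots,J_K$ such that, whenever all $m_k\le M$,
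\begin{equation}\label{eq:spectral}
d_\rho(\bm m)=\sum_{|S|=p}\bigl|\det(v_j)_{j\in S}\bigr|^2\sum_{(B_k)}\prod_k\det G_{m_k}[B_k].
\end{equation}
Here $G_m$ is built from all the $\omega_j$. The inner sum is over ordered partitions of $S$ with $B_k\subset J_k$ and $|B_k|=\rho_k$. If the devices have the same law, every $J_k$ can be taken to be the full index set.
\end{lemma}

\begin{lemma}[Determinant growth]\label{lem:growth}
(a) Let the devices be $\kappa$-comparable with $\kappa<\infty$, and let $m'\ge m\ge r$. Then $F(m)$ is finite and
\[
F(m')-F(m)\le p\,\bigl[\varphi_r(m,m')+2\log\kappa+C\log(2r)\bigr].
\]
(b) For any $\kappa$, if all $m_k\ge p$, then $F(\bm m)$ is finite and $F(2\bm m)-F(\bm m)\le Cp^2$.
\end{lemma}

\begin{lemma}\label{lem:regret}
Use Rule I or II, and suppose that the Gram matrices inverted by the rule are almost surely invertible. Let $Q,D$ be given by \eqref{eq:QD} for a completely filled block. Then \texttt{FGPF} satisfies
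\[
\nu\,\Reg\le\frac12\E D+\frac{\E Q-\nu\sigma_*^2}{2\sigma_*^2}+4 .
\]
\end{lemma}

\begin{lemma}\label{lem:flat}
Let $\xi_1,\dots,\xi_q:\R\to\R^K$ be smooth. Form the $q\times q$ matrix whose $l$th column lists the first $q$ entries of the concatenation $(\xi_l(0),\xi_l'(0),\xi_l''(0),\dots)$, and suppose that it is invertible. Let $W_n(\epsilon)=\bigl(\sum_{t=1}^n\langle\xi_l(\epsilon t),\xi_{l'}(\epsilon t)\rangle\bigr)_{l,l'}$. If $n\ge q/K$, then $W_n(\epsilon)$ is invertible for small $\epsilon>0$, and
\[
\lim_{\epsilon\to0}\frac12\log\frac{\det W_{n+1}(\epsilon)}{\det W_n(\epsilon)}
=\frac12\sum_{i=0}^{q-1}\log\frac{n+1+\lfloor i/K\rfloor}{n-\lfloor i/K\rfloor}
\ge\frac{\max\{q,\;q^2/K\}}{2n+1}.
\]
\end{lemma}

\section{Proof of Theorems}

\subsection{Upper Bounds in Theorems \ref{thm:rate} and \ref{thm:hetero}}

Lemma~\ref{lem:growth} shows that the matrices in Rule I are almost surely invertible. Let $V',V,W$ be the Gram matrices of the two halves of the history and of the block. Write $\varepsilon=y-a_*^\top z$. Let $g_V$ and $g_W$ be the sums of $\varepsilon z$ over the newer half and over the block. Put
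\[
\Phi=g_V^\top(V'+V)^{-1}g_V,\qquad\Phi_+=g_W^\top(V+W)^{-1}g_W .
\]
Shifting device $k$ by $m_k$ steps, for every $k$, preserves the joint law and carries $\Phi$ to $\Phi_+$. Both are integrable, since $g_V^\top V^{-1}g_V$ is at most the sum of $\varepsilon^2$ over the newer half. Hence $\E\Phi=\E\Phi_+$.

Since $\hat a-a_*=V^{-1}g_V$, we have $2(\hat a-a_*)^\top A(\hat a-a_*)=\Phi$. Also $2A\preceq V$. At $a=a_*+x$, the penalty in \eqref{eq:QD} is therefore at most $x^\top Vx+\Phi$. It follows that
\[
Q\le\sum_{\rm block}\varepsilon^2+\min_x\bigl\{x^\top(V+W)x-2x^\top g_W\bigr\}+\Phi
=\sum_{\rm block}\varepsilon^2-\Phi_++\Phi .
\]
Thus $\E Q\le\nu\sigma_*^2$, whatever the correlation of the residuals.

Next, $A\preceq V$ gives
\[
D\le p\log2+\log\det(V+W)+\log\det(V'+V)-2\log\det V .
\]
By stationarity and Lemma~\ref{lem:regret},
\begin{equation}\label{eq:ruleI}
\nu\,\Reg\le F(2\bm m)-F(\bm m)+\tfrac p2\log2+4 .
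\end{equation}

In Theorem~\ref{thm:rate}, $\nu\ge Kn/7$, and Lemma~\ref{lem:growth}(a) bounds the right side by $Cpr$. In Theorem~\ref{thm:hetero}, $\nu=N/4$ and
\[
F(2\bm m)-F(\bm m)\le F(2\max_km_k)-F(\min_km_k)\le Cp\beta .
\]
Lemma~\ref{lem:growth}(b) gives the alternative bound $Cp^2$ when all $n_k\ge4p$. \qed

\subsection{Lower Bounds in Theorem \ref{thm:rate}}

We use priors on laws under which the $K$ next outputs have independent $\mathcal N(0,1)$ innovations, and $\sigma_*=1$. The expected log-loss of a forecast is at least the conditional entropy of its target. A sum of marginal entropies is at least the joint entropy. Therefore
\begin{equation}\label{eq:bayes}
K\sup\Reg\ge I(\text{parameter};\ \text{the $K$ next outputs}\mid\text{observations}).
\end{equation}

\paragraph{Part I: RBF features.}
Let the $Kp$ coordinates of $\xi_1,\dots,\xi_p$ be independent $\GP$s with kernel $e^{-(x-x')^2/2}$. Let $z_{k,t}$ consist of the $k$th coordinates of $\xi_1(\epsilon t),\dots,\xi_p(\epsilon t)$. Set $y_{k,t}=a^\top z_{k,t}+e_{k,t}$, where $e$ is standard white noise and $a\sim\mathcal N(0,\tau^2I)$. The right side of \eqref{eq:bayes} is
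\begin{equation}\label{eq:info}
\frac12\E\log\frac{\det(I+\tau^2W_{n+1}(\epsilon))}{\det(I+\tau^2W_n(\epsilon))}.
\end{equation}
Finitely many derivatives of an RBF process at $0$ have a nonsingular Gaussian law. So Lemma~\ref{lem:flat} applies almost surely with $q=p$. The integrand in \eqref{eq:info} is nonnegative. Letting $\tau\to\infty$ and then $\epsilon\to0$, Fatou's lemma gives the displayed lower bound.

\paragraph{Part II: Autoregressions.}
We reduce this case to the same calculation. Let $q=\lfloor p/2\rfloor$. Index the raw observations by $t=1-2q,\dots,n'$, where $n'\in\{n,n+1\}$. Fix $\epsilon<\pi/q$ and put $\omega_l=\epsilon l$. For small $\eta>0$ and $\vartheta\in\R^q$, define
\[
P_{\eta,\vartheta}(x)=\prod_{l=1}^q\Bigl(1-2(1-\eta^2)\cos(\omega_l+\eta\vartheta_l)\,x+(1-\eta^2)^2x^2\Bigr).
\]
Let $P_0$ be this polynomial at $\eta=0$, and let $\mathsf L$ be the lag operator. On each device let $y$ be the causal stationary solution of $P_{\eta,\vartheta}(\mathsf L)y=e$. Draw $\vartheta$ from $\mathcal N(0,\tau^2I)$ conditioned on $|\vartheta|\le\eta^{-1/2}$.

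Near each $\pm\omega_l$, the spectral density of $\eta y$ is a Poisson kernel of radius $1-\eta^2$ times a factor with a positive continuous limit. Elsewhere it tends to zero. Also $\mathrm{Cov}(\eta y_t,e_{t'})=O(\eta)$ for fixed $t,t'$. On a fixed window, the covariance of $(\eta y,e)$ therefore converges to that of $(s,e)$, uniformly over $|\vartheta|\le\eta^{-1/2}$. Here $s$ is independent of $e$, and
\[
s=\sum_ls^{(l)},\qquad s^{(l)}_{k,t}=c_l\bigl(g_{kl}\cos\omega_lt+g'_{kl}\sin\omega_lt\bigr),
\]
with constants $c_l>0$ and independent standard normal $g_{kl},g'_{kl}$.

The data up to time $j$ are equivalent to $X=(\eta y_{k,t})_{t\le0}$ together with $U_{\le j}=(U_{k,t})_{1\le t\le j}$, where
\[
U_{k,t}=P_0(\mathsf L)y_{k,t}=e_{k,t}+\eta^{-1}(P_0-P_{\eta,\vartheta})(\mathsf L)(\eta y_{k,t}).
\]
The polynomial $\eta^{-1}(P_0-P_{\eta,\vartheta})$ has no constant term, and its coefficients are $O(1+|\vartheta|)$. As $\eta\to0$ it converges to
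\[
-2x\sum_l\vartheta_l\sin\omega_l\prod_{l'\ne l}(1-2x\cos\omega_{l'}+x^2).
\]
Moreover $(1-2\cos\omega_{l'}\,\mathsf L+\mathsf L^2)s^{(l)}=2(\cos\omega_l-\cos\omega_{l'})\,\mathsf Ls^{(l)}$. Hence $(\vartheta,X,U_{\le j})$ converges in law, together with its second moments, to a limit in which
\begin{equation}\label{eq:limit}
X=(s_{k,t})_{t\le0},\qquad U_{k,t}=e_{k,t}+\sum_l\gamma_l\vartheta_l\,s^{(l)}_{k,t-q},\qquad\gamma_l\ne0 .
\end{equation}
In the limit, $\vartheta\sim\mathcal N(0,\tau^2I)$ is independent of $(X,e)$. By a Vandermonde argument, $X$ is an invertible linear image of $(g,g')$.

The information $I(\vartheta;X,U_{\le j})$ converges to its value in \eqref{eq:limit}. Indeed, mutual information is lower semicontinuous under convergence in law. For the opposite inequality, write it in terms of differential entropies as
\[
H(X,U_{\le j})-H(X\mid\vartheta)-\tfrac{Kj}2\log(2\pi e).
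\]
The second term converges because $\mathrm{Cov}(X\mid\vartheta)$ converges uniformly to a nonsingular matrix. The first term is upper semicontinuous, because second moments converge and relative entropy to the standard Gaussian is lower semicontinuous.

Given $X$, \eqref{eq:limit} is a Gaussian linear model. The right side of \eqref{eq:bayes} thus tends to \eqref{eq:info}, with $n'$ in place of $n$ and with
\[
\xi_l(x)=(g_{kl}\cos lx+g'_{kl}\sin lx)_{k\le K},
\]
up to nonzero scalar factors that disappear as $\tau\to\infty$.

The determinant in the hypothesis of Lemma~\ref{lem:flat} is a polynomial in $(g,g')$. For suitable complex values of $(g,g')$, $\xi_l(x)$ equals $e^{\ii lx}$ times the coordinate vector with index congruent to $l$ modulo $K$. The matrix then splits into nonsingular Vandermonde blocks. So the polynomial is nonzero, and the hypothesis holds almost surely. Fatou's lemma gives
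\[
K\sup\Reg\ge\frac{\max\{q,q^2/K\}}{2n+3}.
\]
Since $q\ge p/3$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:constant}}

The lower bound follows from Part I above, since $1/n\le\delta$.

For the upper bound, a small $\delta_0$ ensures $K\le p$ and $n-2m\ge r$. Evaluate \eqref{eq:QD} at $a=a_*$. Its penalty is at most $1/n$ times the sum of $\varepsilon^2$ over the history. Hence $\E Q\le(\nu+K)\sigma_*^2$. Also
\[
\E D\le p\log n+F(n-m)-F(n-2m).
\]
Lemmas~\ref{lem:growth}(a) and~\ref{lem:regret}, with $\nu=Km$, give
\[
\Reg\le\frac{p(r+1)}{2K(n-2m-r+1)}+C\,\frac{p\log n}{Km}.
\]
Each of $m/n$, $r/n$ and $1/r$ is at most $\delta$. So the first term is at most $(1+C\delta)p^2/(2K^2n)$. By the choice of $m$, the second is at most $C\delta p^2/(K^2n)$.

Finally, the value of $\delta$ for the triple $(1,K^2n,p)$ tends to zero whenever that for $(K,n,p)$ does. This gives the last statement. \qed

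\subsection{Lower Bound in Theorem \ref{thm:hetero}}

Let $\beta_0=\log\kappa+\frac p{8K}\log\Lambda$. Let $b$ be the largest multiple of $4$ not exceeding $\min\{p,\beta_0/4\}$. Then $\min\{p,\beta\}\le C\max\{b,p/K\}$. If $b\le p/K$, take all $n_k=n$ and apply Theorem~\ref{thm:rate}. Assume from now on that $b>p/K$.

\paragraph{Construction.}
Put $J=\lfloor p/b\rfloor<K$ and $p'=Jb\ge p/2$. Put $\bar n=\Lambda n$, $\Theta=2000$ and $M=\Theta\bar n$. The first $J$ devices have $\bar n$ rows. Their first $p'$ features are independent copies of the unit-variance process
\[
\sqrt{2/b}\,\sum_{j=1}^{b/2}\bigl(g_j\cos\omega_jt+g_j'\sin\omega_jt\bigr),\qquad\omega_j=\frac{\pi(2j-1)}M,
\]
and their remaining features are independent white noise. The other devices have $n$ rows, and their features have the same law scaled by $\kappa^{-1/2}$.

Let $a$ be $\mathcal N(0,\tau^2I)$ on the first $p'$ coordinates and zero elsewhere. Below, $V$ refers to those $p'$ coordinates.

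\paragraph{Reduction to determinants.}
Extend record $k$ to length $\Theta n_k$. Predict the new outputs one after another, each time applying the given forecaster to the latest $n_j$ available rows of every device $j$. By independence and stationarity, each prediction for device $k$ has the same expected loss as its original forecast. Conditioning on all features and using the chain rule for entropy gives
\begin{equation}\label{eq:chain}
2(\Theta-1)N\sup\Reg\ge\E\log\det\bigl(\tau^{-2}I+V(\Theta\bm n)\bigr)-\E\log\det\bigl(\tau^{-2}I+V(\bm n)\bigr).
\end{equation}

\paragraph{The long records.}
The $b$ sines and cosines are orthogonal on $\{1,\dots,M\}$. Hence $V(\Theta\bm n)\succeq(M/b)\,\Gamma^\top\Gamma$, where $\Gamma$ is a $p'\times p'$ standard Gaussian matrix. The determinant of $\Gamma^\top\Gamma$ is a product of $\chi^2_i$ variables, $i\le p'$, and $\E\log\chi_i^2\ge\log i-2$. The first term of \eqref{eq:chain} is therefore at least
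\[
p'\log(MJ)-3p'\ge p'\log(4J\bar n).
\]

\paragraph{The original records.}
Expand each $e^{\ii\omega_jt}$ in powers of $t$. Keep $d=b/4$ terms on the first $J$ devices and $d'=\lfloor p'/(4K)\rfloor$ terms on the others. The resulting approximation to the feature matrix has rank at most $Jd+Kd'\le p'/2$.

On the first $J$ devices, each entry of the remainder has variance at most
\[
\bigl((\pi b/\Theta)^d/d!\bigr)^2\le(4\pi e/\Theta)^{b/2}\le e^{-2b}.
\]
On the others, it has variance at most
\[
\kappa^{-1}\Lambda^{-2d'}\bigl((\pi b/\Theta)^{d'}/d'!\bigr)^2\le\kappa^{-1}\Lambda^{-2d'}e^b\le\Lambda e^{-3b}.
\]
The last step uses $2d'+1\ge p/(8K)$ and $\beta_0\ge4b$. Since $K\le2Jb\le Je^b$, the remainder has expected squared Frobenius norm at most $2p'J\bar ne^{-2b}$.

This bounds the expected sum of the $p'/2$ smallest eigenvalues of $V(\bm n)$. The expected sum of the others is at most $\E\,\mathrm{tr}\,V(\bm n)\le2bp'J\bar n$. Apply Jensen's inequality to each half of the spectrum. As $\tau\to\infty$, the subtracted term of \eqref{eq:chain} has limit superior at most
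\[
p'\log(4J\bar n)+\tfrac{p'}2\log b-p'b .
\]
Thus $2\Theta N\sup\Reg\ge p'b/2\ge pb/4$. \qed

\subsection{Proof of Proposition \ref{prop:noise}}

By Theorem~\ref{thm:rate} we may assume $K\le p$. Normalize $\mathrm{Var}(y)=1$, and let $m=\lfloor n/4\rfloor$. The inequalities of Jensen and Hadamard give $F(2m)\le p\log(2Km)$.

Every $p\times p$ minor of the lag matrix is a polynomial in the raw values with integer coefficients. It is nonzero. To see this, substitute $y_{k,t}=\sum_{j\in B_k}x_j^t$, where $x_1,\dots,x_p>0$ are distinct and $(B_k)$ is a partition whose sizes match the row counts. The minor becomes a product of generalized Vandermonde determinants.

For complex white noise of variance $1/S$, each minor therefore has second moment at least $S^{-p}$. By Lemma~\ref{lem:complex}(b),
\[
d_{\rho^*}(m)\ge S^{-p}\prod_k\binom m{\rho_k^*}\ge\Bigl(\frac m{rS}\Bigr)^p .
\]
Inequality \eqref{eq:anti} below now gives $F(2m)-F(m)\le Cp\log(2pS)$. Apply \eqref{eq:ruleI}. \qed

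\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:exp}}

We may assume that the points $x_j=e^{\ii\omega_j}$ are distinct, since otherwise both determinants vanish. Introduce the linearly weighted Gram matrix
\[
H_M=\Bigl(\sum_{t=1}^Mt\,x_j^t\bar x_l^{\,t}\Bigr)_{j,l}.
\]
We first show that, for $M\ge s$,
\begin{equation}\label{eq:ramp}
\frac{\det H_{M+1}}{\det H_M}\le\prod_{j=0}^{s-1}\frac{M+2+j}{M-j}.
\end{equation}

Let $d=M-s$. Let $\mathcal S_d\subset\mathbb C^d$ be the set of monic polynomials of degree $d$ with all zeros in the open unit disk $\mathbb D$. Using Lebesgue measure on the coefficients, put
\[
I_d=\int_{\mathcal S_d}\prod_{j=1}^s|P(x_j)|^2\,dP,\qquad I_0=1 .
\]
Write $\Delta$ for the Vandermonde determinant. Passing from coefficients to zeros $\zeta$ has Jacobian $|\Delta(\zeta)|^2$, so
\[
|\Delta(x)|^2I_d=\frac1{d!}\int_{\mathbb D^d}|\Delta(x,\zeta)|^2\,d\zeta .
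\]
The monomials $\zeta^{t-1}$ are orthogonal on $\mathbb D$, with squared norms $\pi/t$. The Laplace expansion and the Cauchy--Binet formula give
\begin{equation}\label{eq:Id}
|\Delta(x)|^2I_d=\sum_{\substack{T\subset\{1,\dots,M\}\\|T|=s}}\bigl|\det(x_j^{t-1})_{j\le s,\,t\in T}\bigr|^2\prod_{t\notin T}\frac\pi t=\frac{\pi^d}{M!}\det H_M .
\end{equation}

Let $P^*(x)=x^d\,\overline{P(1/\bar x)}$. By the Schur--Cohn recursion, $(P,\alpha)\mapsto xP+\alpha P^*$ is a bijection from $\mathcal S_d\times\mathbb D$ onto $\mathcal S_{d+1}$. The constant coefficient of the image is $\alpha$. The remaining coefficients are the image of those of $P$ under $I+|\alpha|\mathsf C$, where $\mathsf C$ is an antilinear involution of $\mathbb C^d$. Its two eigenspaces each have real dimension $d$. The real Jacobian is therefore $(1-|\alpha|^2)^d$.

On the unit circle $|P^*|=|P|$. So the image has modulus $|P(x_j)|\,|1+\alpha b_j|$ at $x_j$, where $|b_j|=1$ and $b_j$ does not depend on $\alpha$. H\"older's inequality and rotation invariance in $\alpha$ give
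\[
\frac{I_{d+1}}{I_d}\le\int_{\mathbb D}|1+\alpha|^{2s}(1-|\alpha|^2)^d\,d\alpha
=\pi\sum_{j=0}^s\binom sj^2\frac{j!\,d!}{(d+j+1)!}
=\frac\pi{d+1}\prod_{j=0}^{s-1}\frac{d+s+2+j}{d+2+j}.
\]
The last equality is the Chu--Vandermonde identity. Together with \eqref{eq:Id}, this proves \eqref{eq:ramp}.

We now remove the weights. We have $H_m\preceq mG_m$ and $G_{m'}\preceq H_{m'}$. For $M\ge m$, the logarithm of the right side of \eqref{eq:ramp} is at most $s(s+1)/(m-s+1)$. This gives the second bound in $\varphi_s$.

For the first bound, keep only the terms $t>m$ of $H_{m+m'}$. This gives $m^s\det G_{m'}\le\det H_{m+m'}$. Telescoping \eqref{eq:ramp}, we obtain
\[
\frac{\det G_{m'}}{\det G_m}\le\frac{\det H_{m+m'}}{\det H_m}
\le\prod_{j=0}^{s-1}\frac{\binom{m+m'+j+1}{2j+2}}{\binom{m+j+1}{2j+2}}
\le\prod_{j=0}^{s-1}\Bigl(\frac{2em'}m\Bigr)^{2j+2}.
\]
The last step uses $(a/i)^i\le\binom ai\le(ea/i)^i$. The exponents sum to $s(s+1)$. \qed

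\subsection{Proof of Lemma \ref{lem:complex}}

(a) Let $P=\sum_\alpha c_\alpha x^\alpha$ be a homogeneous complex polynomial of degree $s$ in $d$ variables. Let $x$ be a standard real Gaussian vector and $\zeta$ a standard circular one. Then $\E|P(\zeta)|^2=\sum_\alpha\alpha!\,|c_\alpha|^2$. This is also the squared norm of the top-degree part of the Hermite expansion of $P(x)$.

By the Cauchy--Schwarz inequality, $|P(x)|^2\le\E|P(\zeta)|^2\,|x|^{2s}/s!$. Also $\E|x|^{2s}\le(d+2s)^s$. Therefore
\begin{equation}\label{eq:rc}
\E|P(\zeta)|^2\le\E|P(x)|^2\le\frac{(d+2s)^s}{s!}\,\E|P(\zeta)|^2 .
\end{equation}

Fix a minor and a device $k$ with $s=\rho_k\ge1$. Condition on the other $p-s$ rows, which may be real or complex. If they are linearly dependent, the minor vanishes. Otherwise the minor depends on the $s$ rows of device $k$ only through their images in an $s$-dimensional quotient of $\mathbb C^p$.

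Write the rows of device $k$ as a real linear image of a standard Gaussian vector. The minor then depends on $s^2$ complex linear forms in this vector. After a real orthogonal change of coordinates, which preserves both Gaussian laws, it depends on $d\le2s^2$ coordinates. The factor in \eqref{eq:rc} is thus at most $(4s^2)^s/s!\le(4e^2)^s\,s!$. Replace the devices one at a time, and sum over minors.

(b) Increasing a covariance amounts to adding an independent circular Gaussian vector $\zeta'$. Every complex polynomial satisfies $\E[P(\zeta+\zeta')\mid\zeta]=P(\zeta)$, so Jensen's inequality gives monotonicity. The scaling follows from homogeneity.

(c) By the spectral representation, the covariances of $z_k$ at lags $|t|<M$ form a nonnegative multiple of a point in the convex hull of the compact set $\{(e^{\ii t\omega}vv^*)_{|t|<M}:\omega\in\R,\ |v|=1\}$. They therefore equal a finite sum $\sum_{j\in J_k}e^{\ii t\omega_j}v_jv_j^*$. For $1\le t\le M$, the complex process has the law of
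\[
\sum_{j\in J_k}\zeta_{kj}\,e^{\ii t\omega_j}v_j,
\]
with independent standard circular $\zeta_{kj}$. By the Cauchy--Binet and Laplace formulas, the minor with row sets $T_1,\dots,T_K$ equals
\[
\sum_S\det(v_j)_{j\in S}\sum_{(B_k)}\pm\prod_k\Bigl[\det(e^{\ii t\omega_j})_{t\in T_k,\,j\in B_k}\prod_{j\in B_k}\zeta_{kj}\Bigr].
\]
The monomials in $\zeta$ are distinct and orthonormal. Take second moments, and sum over each $T_k$ by the Cauchy--Binet formula. This gives \eqref{eq:spectral}. \qed

\subsection{Proof of Lemma \ref{lem:growth}}

(a) Let $d_\rho^\circ$ be $d_\rho$ computed when every device has the law of device 1. By Lemma~\ref{lem:complex}(b),
\[
\kappa^{-p}d_\rho^\circ\le d_\rho\le\kappa^pd_\rho^\circ .
\]
Put $\gamma(m)=\rho^*!\,d^\circ_{\rho^*}(m)$. We compare $F(m)$ with $\log\gamma(m)$ from both sides.

\emph{Upper comparison.} Apply Lemma~\ref{lem:bj} to $G_m[S]$ for each $S$ in \eqref{eq:spectral}. This gives $\rho!\,d_\rho^\circ(m)\le\gamma(m)$ for every $\rho$. The number of compositions is $\binom{K+p-1}p\le(e(1+K/p))^p$. By Jensen's inequality and Lemma~\ref{lem:complex}(a),
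\begin{equation}\label{eq:up}
F(m)\le\log\E\det V(m)\le\log\gamma(m)+p\log(1+K/p)+p\log\kappa+Cp .
\end{equation}

\emph{Lower comparison.} The polynomial $Z_\rho$ is nonnegative and has degree at most $2\rho_k$ in the Gaussian variables of device $k$. Both properties survive taking expectations over other devices. Apply Lemma~\ref{lem:cw} to one device at a time, and then Lemma~\ref{lem:complex}(a). For every balanced $\rho$ this gives
\begin{equation}\label{eq:anti}
F(m)\ge\E\log Z_\rho(m)\ge\log d_\rho(m)-Cp\log(2r).
\end{equation}
If $K\le p$, we combine this with $\rho^*!\le r^p$ to obtain
\begin{equation}\label{eq:low}
F(m)\ge\log\gamma(m)+p\log(1+K/p)-p\log\kappa-Cp\log(2r).
\end{equation}

If $K>p$, form $L=\lfloor K/p\rfloor$ disjoint groups of $p$ devices, with Gram matrices $V_1,\dots,V_L$. By concavity,
\[
\log\det V(m)\ge p\log L+\frac1L\sum_j\log\det V_j .
\]
Here $\det V_j\ge Z_\rho$, where $\rho$ is the indicator vector of group $j$ and is balanced. Since $L\ge(1+K/p)/3$, the second inequality in \eqref{eq:anti} again gives \eqref{eq:low}.

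\emph{Growth.} In the expansion \eqref{eq:spectral} of $\gamma$, every $B_k$ has at most $r$ elements, and the sizes sum to $p$. The function $\varphi_s$ is nondecreasing in $s$. Lemma~\ref{lem:exp} therefore gives
\[
\gamma(m')\le e^{p\varphi_r(m,m')}\gamma(m).
\]
By Assumption~\ref{as:nd}(i) and \eqref{eq:up}, $\gamma$ is positive at large arguments. It is therefore positive at $m$, and $F(m)$ is finite. Combining \eqref{eq:up} at $m'$ with \eqref{eq:low} at $m$ proves (a).

(b) Lemma~\ref{lem:exp} and \eqref{eq:spectral} give $d_\rho(L\bm m)\le(2eL)^{p(p+1)}d_\rho(\bm m)$ for every $\rho$ and every integer $L\ge1$. By Lemma~\ref{lem:complex}(a),
\[
\E\det V(L\bm m)\le(4e^2)^p\,p!\,(2eL)^{p(p+1)}\,\E\det V(\bm m).
\]
Taking $L$ large shows that $\E\det V(\bm m)>0$. Now take $L=2$. Bound $F(2\bm m)$ by Jensen's inequality, and bound $F(\bm m)$ by Lemma~\ref{lem:cw} with $s=p$. \qed

\subsection{Proof of Lemma \ref{lem:regret}}

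Consider a completely filled array. Order its $\nu$ active cells first by device and then by time. By independence and stationarity, the data used by $q_{k,i}$ and its target have the same joint law as the corresponding cells of this array. The target corresponds to active cell $i+1$ of line $k$.

By Jensen's inequality, $\sum_km_k\E[-\log q_k]$ is therefore at most the expected cumulative loss $\mathcal L$ of sequential Bayesian prediction on the active block. The predictive densities telescope. This is an algebraic identity, so it also holds when the features contain earlier outputs. Integrating out $a$ gives
\[
e^{-\mathcal L}=e^{-D/2}\int(2\pi e^u)^{-\nu/2}\exp\Bigl(-\frac Q{2e^u}\Bigr)\frac\lambda2e^{-\lambda|u-u_0|}\,du,\qquad u_0=\log\frac{Q_{\rm cal}}\nu .
\]

The same formula holds for every nonempty initial segment of the block, with its own length and its own $Q$ and $D$. By Assumption~\ref{as:nd}(ii), the residual $y-\hat a^\top z$ of the first cell is almost surely nonzero. So all these values of $Q$, and $Q_{\rm cal}$, are almost surely positive. They and the values of $e^D$ are rational functions of Gaussian variables, so their logarithms are integrable by Lemma~\ref{lem:cw}. Bounding the integral above by the maximum of the likelihood factor, and below as in the next paragraph, shows that every individual loss is integrable.

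Let $\hat u=\log(Q/\nu)$, and restrict the integral to $[\hat u,\hat u+\nu^{-1/2}]$. On this interval the likelihood factor is at least $e^{-1/4}$ times its value at $\hat u$. The interval has prior mass at least $\frac1{24}e^{-1/12-\lambda|\hat u-u_0|}$. Hence
\[
\mathcal L\le\frac\nu2\log(2\pi e)+\frac\nu2\hat u+\frac D2+\lambda|\hat u-u_0|+3.6 .
\]

Put $X=\hat u-\log\sigma_*^2$. By stationarity, $u_0-\log\sigma_*^2$ has the same law as $X$, so $\E|\hat u-u_0|\le2\E|X|$. With $\psi(x)=e^x-1-x$, we obtain
\[
\nu\,\Reg\le\frac12\E D+\frac\nu2\bigl(\E e^X-1\bigr)+\E\Bigl[\frac{\sqrt\nu}6|X|-\frac\nu2\psi(X)\Bigr]+3.6 .
\]
Since $\psi(x)\ge\frac13\min\{x^2,|x|\}$, the expression in brackets is at most $1/24$. Finally, $\E e^X=\E Q/(\nu\sigma_*^2)$. \qed

\subsection{Proof of Lemma \ref{lem:flat}}

The ratio of determinants does not depend on the basis chosen for the span of the $\xi_l$. Write $q=uK+v$ with $0\le v<K$, and let $\mathsf e_k$ be the coordinate vectors of $\R^K$. By hypothesis, the span has a basis consisting of the functions
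\[
\mathsf e_kx^j+O(x^u)\quad(j<u,\ k\le K),\qquad\qquad b_kx^u+O(x^{u+1})\quad(k\le v),
\]
where $b_1,\dots,b_v$ are linearly independent.

Substitute $x=\epsilon t$, and divide each function by its leading power of $\epsilon$. The basis converges to $\{\mathsf e_kt^j\}\cup\{b_kt^u\}$. After a rotation of $\R^K$, the limiting space consists of the polynomials of degree less than $s_k$ in coordinate $k$. Here $s_k=u+1$ for $k\le v$, and $s_k=u$ otherwise. Its Gram matrix on $n\ge\max_ks_k$ points is nonsingular.

The monic discrete Chebyshev polynomial of degree $j$ on $\{1,\dots,n\}$ has squared norm
\[
\frac{(j!)^4}{(2j)!\,(2j+1)!}\cdot\frac{(n+j)!}{(n-j-1)!}.
\]
Replacing $n$ by $n+1$ multiplies it by $(n+1+j)/(n-j)$. This gives the limit.

For the inequality, use
\[
\frac12\log\frac{n+1+j}{n-j}=\operatorname{artanh}\frac{2j+1}{2n+1}\ge\frac{2j+1}{2n+1}
\]
together with $\sum_k\sum_{j<s_k}(2j+1)=\sum_ks_k^2\ge\max\{q,q^2/K\}$. \qed

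\begin{thebibliography}{99}
\small
\bibitem[Barrett and Johnson(1993)]{bj} Barrett, W. and Johnson, C.~R. (1993). Majorization monotonicity of symmetrized Fischer products. \emph{Linear and Multilinear Algebra}, 34.
\bibitem[Borcea and Br\"and\'en(2008)]{bb} Borcea, J. and Br\"and\'en, P. (2008). Applications of stable polynomials to mixed determinants: Johnson's conjectures, unimodality, and symmetrized Fischer products. \emph{Duke Mathematical Journal}, 143. arXiv:math/0607755.
\bibitem[Carbery and Wright(2001)]{cw} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8.
\bibitem[Chen et~al.(2021)]{chen} Chen, H., Zheng, L., Al~Kontar, R., and Raskutti, G. (2021). Gaussian process inference using mini-batch stochastic gradient descent: Convergence guarantees and empirical benefits. arXiv:2111.10461.
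\bibitem[Erd\'elyi(2016)]{erdelyi} Erd\'elyi, T. (2016). Inequalities for exponential sums. arXiv:1602.02315.
\bibitem[Han et~al.(2023)]{han} Han, Y., Jana, S., and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Transactions on Information Theory}, 69.
\bibitem[Ing et~al.(2010)]{ing} Ing, C.-K., Sin, C.-Y., and Yu, S.-H. (2010). Prediction errors in nonstationary autoregressions of infinite order. \emph{Econometric Theory}, 26.
\bibitem[Killip and Kozhan(2017)]{kk} Killip, R. and Kozhan, R. (2017). Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices. \emph{Communications in Mathematical Physics}, 349.
\bibitem[Killip and Nenciu(2004)]{kn} Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. \emph{International Mathematics Research Notices}.
\bibitem[Lin et~al.(2026)]{lin} Lin, J.~A., Ament, S., Tiao, L.~C., Eriksson, D., Balandat, M., and Bakshy, E. (2026). Empirical Gaussian processes. arXiv:2602.12082.
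\bibitem[Qaqish et~al.(2026)]{qaqish} Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.
\bibitem[Tu et~al.(2022)]{tu} Tu, S., Frostig, R., and Soltanolkotabi, M. (2022). Learning from many trajectories. arXiv:2203.17193.
\bibitem[Vovk(2001)]{vovk} Vovk, V. (2001). Competitive on-line statistics. \emph{International Statistical Review}, 69.
\bibitem[Wang et~al.(2018)]{wang} Wang, Z., Kim, B., and Kaelbling, L.~P. (2018). Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. arXiv:1811.09558.
\bibitem[Wei(1987)]{wei} Wei, C.~Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. \emph{Annals of Statistics}, 15.
\bibitem[Xie and Yan(2026)]{xie} Xie, X. and Yan, H. (2026). Personalized federated hierarchical Gaussian processes for privacy-preserving modeling of heterogeneous distributed systems. arXiv:2609.19337.
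\bibitem[Yang and Barron(1999)]{yang} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27.
\bibitem[Yue and Al~Kontar(2021)]{yue} Yue, X. and Al~Kontar, R. (2021). Federated Gaussian process: Convergence, automatic personalization and multi-fidelity modeling. arXiv:2111.14008.
\bibitem[\.Zyczkowski and Sommers(2000)]{zs} \.Zyczkowski, K. and Sommers, H.-J. (2000). Truncations of random unitary matrices. \emph{Journal of Physics A}, 33.
\end{thebibliography}

\end{document}
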